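\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vs}{V^\star}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
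\newcommand{\alg}{\textsc{Trace}}

\title{First-Order Rates in Reinforcement Learning with Noisy State Observations: A Sequential Testing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order bounds show that a reward which the best policy earns with probability $\Vs$ can be found in about $1/\Vs$ episodes, provided the state is observed exactly. We determine what happens when the observed state is wrong with probability $\zeta<1/2$. We allow rank-$d$ dynamics on an arbitrarily large state space, with $A$ actions, unknown features and an unknown sensor. Up to factors polynomial in the problem parameters, and for horizons at least logarithmic in $1/\epsilon$, the minimax number of episodes needed to find an $\epsilon$-optimal policy is
\[
\widetilde\Theta\big(\Vs/\epsilon^2+1/\epsilon^{1+\lambda}\big),
\]
where $\lambda$ is the positive root of $(1-\zeta)^{1+\lambda}\zeta^{-\lambda}+\zeta^{1+\lambda}(1-\zeta)^{-\lambda}=A$, capped at $1$. The cost of a rare reward is thus a fractional power of its rarity, and the power depends on the number of actions. The upper bound rests on a new sequential test, which exposes every valuable hidden state under random exploration.
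\end{abstract}

\section{Introduction}
Many reinforcement learning (RL) problems are hard because success is rare. If even the best policy has value $\Vs\ll1$, an accuracy $\epsilon$ is informative only when $\epsilon<\Vs$. The usual $1/\epsilon^2$ sample complexity then asks for $(\Vs)^{-2}$ episodes.

\emph{First-order} bounds remove the square. For linear MDPs of dimension $d$ and horizon $H$, Wagenmaker et al.~\cite{WCSDJ} proved regret $\widetilde{\mathcal O}(\sqrt{d^3H^3\Vs K}+d^{3.5}H^3)$ over $K$ episodes. This gives a sample complexity of order $\Vs/\epsilon^2+1/\epsilon$. Half of the optimal value is reached after about $1/\Vs$ episodes, which is also the time needed to see a single reward. They ended by asking how far beyond linear MDPs such bounds extend.

\paragraph{First-Order Rates Beyond Exact Observations.}
Their analysis, like later ones, uses the fact that a rare and valuable state is recognized when it is visited. Suppose instead that the reported state is wrong one percent of the time. A state of probability $10^{-6}$ may then be falsely reported ten thousand times for each true visit. The problem remains learnable, as it is a \emph{revealing} partially observable MDP (POMDP). However, the guarantees known for that class scale as $1/\epsilon^2$ whatever the value of $\Vs$ \cite{LCSJ,CBM,LNSJ}. They place the cost of a rare reward somewhere between $(\Vs)^{-1}$ and $(\Vs)^{-2}$.

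\paragraph{Contributions and Techniques.}
We find the exact exponent. For $\zeta\in(0,1/2)$ and $A\ge2$ actions, set
\begin{equation}\label{eq:lambda}
b=\frac{1-\zeta}{\zeta},\qquad \varphi(x)=(1-\zeta)b^{x}+\zeta b^{-x},\qquad
\lambda=\max\{x\in[0,1]:\varphi(x)\le A\}.
\end{equation}

\begin{thm}[Informal]
Consider rank-$d$ MDPs whose state is misreported with probability at most $\zeta$, and a learner given a realizable model class $\cM$. For $\epsilon\lesssim\Vs$ and $H\gtrsim\log(1/\epsilon)$, the minimax sample complexity is $\Vs/\epsilon^2+\epsilon^{-1-\lambda}$, up to a fixed polynomial in $d$, $A$, $H$, $(1-2\zeta)^{-1}$, $\log|\cM|$ and $\log(1/\epsilon)$.
\end{thm}

The first-order term $\Vs/\epsilon^2$ survives the noise, while the time to reach half of the optimal value becomes $(\Vs)^{-1-\lambda}$. With two actions, $1+\lambda\approx1.15$ at $\zeta=0.01$ and $1+\lambda\approx1.35$ at $\zeta=0.1$. The worst-case exponent $2$ can be beaten exactly when $\zeta(1-\zeta)(A+3)<1$. As $\zeta\to0$ we have $\lambda\sim\log A/\log(1/\zeta)$, so the noiseless rate is approached very slowly.

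The exponent comes from a race. When $\Vs$ is small, a valuable trajectory must stay in atypical states until it is rewarded, so evidence of it accumulates at each step. A learner who does not know the right actions keeps that trajectory alive with probability $1/A$ per step. Since $\frac1x\log\varphi(x)$ is the R\'enyi divergence of order $1+x$ between $\mathrm{Ber}(1-\zeta)$ and $\mathrm{Ber}(\zeta)$, equation \eqref{eq:lambda} balances these two rates. Our main technical result shows that no dynamics can make the race harder.

\begin{prop}[Amplification, Informal]
Suppose the learner knows good continuations from all states except for a set that carries value at most $m$. Play random actions and then a known continuation. There is a statistic of the resulting trajectory whose conditional mean dominates the value of every starting state. Up to polynomial factors, its range is $m^{-\lambda}$ and its second moment is $\Vs+m^{1-\lambda}$.
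\end{prop}

Our results are statistical. The algorithm is not computationally efficient, and the polynomial prefactor has large degree. For cumulative regret we obtain the sharp exponent only when a loss of a fixed fraction of $\Vs K$ is allowed (Corollary~\ref{cor:regret}).

\section{Related Work}

\paragraph{First-Order Bounds in RL.}
Value-dependent bounds for tabular MDPs are due to \cite{ZB,JKSY}. The linear result of \cite{WCSDJ} has been followed by sharper first-order and variance-dependent bounds \cite{LS,HZWY,ZDH}. Instance-dependent bounds are also known for low-rank MDPs and general function classes under completeness assumptions \cite{WOAKS,BAR}. In all of these works the state is observed exactly.

\paragraph{RL with Partial Observations.}
Revealing POMDPs are learnable with $\mathrm{poly}/\epsilon^2$ episodes \cite{JKKL,LCSJ,CBM,LNSJ}. From this line we take optimistic maximum likelihood and the telescoping of observable operators. Representing values by functions of future observations appears in \cite{USLKS}. Our noise model is the perturbed Block MDP of Song et al.~\cite{SRSB}, who use it to compare distillation with RL. Chen et al.~\cite{CWXMB} prove $1/\epsilon^2$ lower bounds for very weak sensors, using a combination lock that is entered with small probability. Our hard instance is a lock of this kind, with a moment calculation that is sharp at every noise level. To our knowledge, neither the exponent \eqref{eq:lambda} nor an upper bound that improves on $(\Vs)^{-2}$ at a fixed noise level appears in this literature.

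\paragraph{Sequential Testing and Detection.}
Our statistic is a tempered form of Wald's sequential test \cite{Wald}. Related competitions between evidence and search govern sequential decoding \cite{Arikan}, the detection of sparse mixtures \cite{DJ}, and the detection of a path in a tree \cite{ACHZ}. There the signal and the background are separate processes. Here they are parts of one controlled chain and can merge at any step.

\section{Preliminaries}

\paragraph{Notation.}
Measures on a finite set are column vectors, $|x|$ is the $\ell_1$ norm, and $e_s$ is the unit mass at $s$. We write $\mathsf H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\kappa=1/(1-2\zeta)$. The function $\varphi$ in \eqref{eq:lambda} increases on $[0,\infty)$ from $\varphi(0)=1$. Hence $\lambda>0$, and $\varphi(\lambda)=A$ unless $\lambda=1$. We will use the identity
\begin{equation}\label{eq:dual}
\varphi(x)=\zeta b^{1+x}+(1-\zeta)b^{-1-x}.
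\end{equation}

\subsection{Low-Rank MDPs with Noisy Observations}
The state space $\cS$ and observation space $\cX$ are finite, and their sizes do not enter our bounds. An episode starts at a fixed state $s_0$. For $h=0,\dots,H-1$, the agent picks $a_h\in[A]$, the state moves to $s_{h+1}\sim T_h(\cdot|s_h,a_h)$, and the agent sees only $o_{h+1}\sim O_{h+1}(\cdot|s_{h+1})$. Policies may use all past observations and actions. For known rewards $r_h:\cX\to[0,1]$, let $V^\pi=\E^\pi\sum_{h=1}^Hr_h(o_h)$ and $\Vs=\max_\pi V^\pi$. The regret of policies $\pi_1,\dots,\pi_K$ is $\cR_K=\sum_k(\Vs-V^{\pi_k})$.

\begin{defn}
A model $(T,O)$ has \emph{rank $d$} if $T_h(s'|s,a)=\ip{\phi_h(s,a)}{\mu_h(s')}$ for some maps $\phi_h,\mu_h$ into $\R^d$. It is \emph{$\zeta$-noisy} if there are decoders $\psi_h:\cX\to\cS$ with $O_h(\psi_h^{-1}(s)|s)\ge1-\zeta$ for all $h$ and $s$.
\end{defn}

The basic example is a linear MDP whose reported state is replaced, with probability $\zeta$, by a draw from an arbitrary state-dependent distribution. The learner is given a finite class $\cM$ of rank-$d$, $\zeta$-noisy models that contains the true one. Features, sensors and decoders may all vary over $\cM$.

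\subsection{Reduction to a Single Goal}\label{sec:goal}
Add absorbing states $\win$ and $\lose$, each with its own noiseless observation. At step $h\ge1$, if the episode has not been stopped, stop it with probability $1/(H-h+1)$. On stopping, replace $o_h$ by $\win$ with probability $r_h(o_h)$ and by $\lose$ otherwise. The result is a $\zeta$-noisy model of rank at most $d+2$. One real episode simulates one episode of it, and each policy wins with probability $V^\pi/H$.

We therefore assume from now on that $s_H\in\{\win,\lose\}$ is observed and that $V^\pi=\Pp^\pi(s_H=\win)$. This changes our bounds only by polynomial factors.

\subsection{Roll-outs}
A \emph{roll-out} $c$ at layer $h$ chooses $a_h,\dots,a_{H-1}$ using only what happens after $o_h$. Define
\[
u_h^c(s)=\Pp^c(s_H=\win\mid s_h=s),\qquad J_h(x)=\max_c\ip{x}{u_h^c}\ \ (x\ge0),\qquad W_h(s)=J_h(e_s).
\]
At layer $H$ the only roll-out is the empty one, $\emptyset$, and $W_H=\one_{\win}$. We write $\rho\circ_hc$ for the policy that follows $\rho$ through $a_{h-1}$ and then follows $c$. Let $T_h(a)$ and $O_h$ be the column-stochastic transition and sensor matrices, and let $D_h(o)=\mathrm{diag}(O_h(o|\cdot))$.

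\begin{lem}\label{lem:basic}
Every rank-$d$, $\zeta$-noisy model satisfies the following.
\begin{enumerate}
\item[(a)] There is a matrix $G_h$ with $G_hO_h=I$ whose columns have $\ell_1$ norm at most $\kappa$.
\item[(b)] $\sum_{s'}T_h(s'|s,a)W_{h+1}(s')\le2W_h(s)$ for all $s,a$.
\item[(c)] For $h<H$, the vectors $u_h^c$ span a space of dimension at most $dA$. There is a set of at most $dA$ roll-outs, called a \emph{spanner}, whose vectors sum to at least $W_h$ pointwise.
\end{enumerate}
\end{lem}

\section{First-Order Rates under Noisy Observations}

\paragraph{Summary of Key Parameters.}
Given a budget of $K\ge2$ episodes and a confidence level $\delta\in(0,1/2)$, set
\begin{gather*}
R=\lceil8dAH\log_2K\rceil+1,\qquad N=1+dAR,\qquad L=2RHN,\qquad C=5dAN,\\
n=\lfloor K/(2RH^2N)\rfloor,\qquad\beta=\log(4R|\cM|/\delta).
\end{gather*}
The algorithm runs for $R$ rounds. It keeps a library $\cP$ of at most $L$ policies, and libraries $\cC_h$ of at most $N$ roll-outs, with $\cC_H=\{\emptyset\}$. In a given model, the states that the roll-outs serve poorly, and the value that these states carry, are
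\begin{equation}\label{eq:miss}
U_h=\Big\{s:\max_{c\in\cC_h}u_h^c(s)<W_h(s)/C\Big\},\qquad
\miss=\max_{1\le h\le H}\max_\pi\E^\pi\big[W_h(s_h)\one\{s_h\in U_h\}\big].
\end{equation}
Note that $U_H$ is empty. A \emph{probe} at layer $h$ is a pair $e=(t,c)$ with $h<t\le H$ and $c\in\cC_t$. It is the roll-out that draws $a_h,\dots,a_{t-1}$ uniformly and then follows $c$.

\begin{algorithm}[h]
\caption{\textbf{T}wo-sided \textbf{R}oll-in \textbf{A}nd \textbf{C}ontinuation \textbf{E}xploration (\alg)}
\begin{algorithmic}[1]
\State Initialize $\cP$ and $\cC_1,\dots,\cC_{H-1}$ with the uniformly random rule.
\For{$k=1,\dots,R$}
\State Let $\bar\pi$ draw $\rho\in\cP$ and $j\in\{0,\dots,H-1\}$ uniformly, follow $\rho$ through $a_{j-1}$, and then act uniformly.
\State Collect $n$ fresh episodes from $\bar\pi$, and from $\bar\pi\circ_he$ for each $1\le h<H$ and each probe $e$ at layer $h$.\label{line:data}
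\State Among models whose log-likelihood on these episodes is within $\beta$ of the maximum, let $\wh M$ have the largest optimal value. Add its optimal policy $\wh\pi_k$ to $\cP$.
\For{$h=1,\dots,H-1$}
\State Let $\rho_h$ maximize $\E^\rho[W_h(s_h)\one\{s_h\in U_h\}]$ in $\wh M$.
\State Add a layer-$h$ spanner of $\wh M$ to $\cC_h$. Then add $\rho_h\circ_hc$ to $\cP$ for every $c\in\cC_h$.
\EndFor
\EndFor
\State Run each $\wh\pi_k$ for $n$ episodes and return the one, $\wh\pi$, that wins most often.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Description.}
Each exploratory episode has a known beginning, a random middle of variable length, and a known end. The optimistic model proposes new beginnings and ends. The algorithm uses at most $K$ episodes. It does not use $\zeta$ or $\Vs$, and the sequential tests appear only in its analysis.

\subsection{Formal Guarantees}

\begin{thm}[Main Upper Bound]\label{thm:upper}
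There is a universal polynomial such that, with $\Pi=\mathrm{poly}(d,A,H,\kappa,\log K)\log(|\cM|/\delta)$, the output of \alg\ satisfies
\[
\Vs-V^{\wh\pi}\le\sqrt{\frac{\Pi\Vs}{K}}+\Big(\frac{\Pi}{K}\Big)^{1/(1+\lambda)}
\]
with probability at least $1-\delta$.
\end{thm}

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Let $v\in(0,1]$ and $A^{H-1}\ge16K$. There is a class of at most $A^{H-1}+2$ models, each $\zeta$-noisy with four states, rank at most $2$ and $\Vs\le v$, with the following property. For every learner using $K$ episodes there is a model in the class on which, with probability at least $1/4$,
\[
\Vs-V^{\wh\pi}\ge c_0\min\Big\{v,\ \sqrt{\frac vK}+\Big(\frac1{AHK}\Big)^{1/(1+\lambda)}\Big\}.
\]
Here $c_0>0$ is universal. All models in the class have the same sensor.
\end{thm}

The lower bound holds with $H$ and $\log|\cM|$ logarithmic in $K$. No polynomial dependence on these parameters can therefore improve the exponent.

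\paragraph{Comparison to \cite{WCSDJ}.}
A noiseless model is $\zeta$-noisy for every $\zeta>0$. Letting $\zeta\downarrow0$ in Theorem~\ref{thm:upper} recovers the dependence on $\Vs$ and $K$ of their bound. Their algorithm needs no model class, and its regret does not depend on $A$. Theorem~\ref{thm:lower} shows that under noise, $A$ enters even the exponent.

\paragraph{Tabular Problems.}
No model class is needed when $S=|\cS|$ and $X=|\cX|$ are small. Let $\cM$ contain all $\zeta$-noisy models whose probabilities are multiples of $1/\lceil(S+X)HK/\delta\rceil$. Round the true model into $\cM$ without lowering the probability of correct decoding. This changes the law of $K$ episodes by at most $\delta$ in total variation, and each value by at most $H\delta/K$. So Theorem~\ref{thm:upper} holds with $\Pi=\mathrm{poly}(S,X,A,H,\kappa,\log(K/\delta))$.

\subsection{Consequences for Regret}
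A first-order regret bound can be read as an approximate regret bound \cite{FLLST}: for each fixed $\gamma>0$, the excess $\cR_K-\gamma\Vs K$ is polylogarithmic in $K$. Under noise this excess becomes a power of $K$.

\begin{cor}\label{cor:regret}
Let $\gamma\in(0,1/4]$. Running \alg\ for $\lfloor\gamma K/2\rfloor$ episodes and then playing its output gives, with probability at least $1-\delta$,
\[
\cR_K\le\gamma\Vs K+\mathcal O\big(\Pi\gamma^{-2}K^{\lambda/(1+\lambda)}\big).
\]
Conversely, if $A^{H-1}\ge16K$, every algorithm has $\cR_K\ge\gamma\Vs K+K^{\lambda/(1+\lambda)}/(64AH)$ with probability at least $1/2$ on some model from Theorem~\ref{thm:lower} with $v=1$.
\end{cor}

\section{Amplifying Rare States by Sequential Testing}
The following result concerns a single model and involves no estimation. Write $\omega=(a_h,o_{h+1},\dots,a_{H-1},o_H)$ for the part of a trajectory after $o_h$.

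\begin{thm}[Amplification]\label{thm:amp}
Fix a rank-$d$, $\zeta$-noisy model with optimal value $v$, and nonempty libraries of at most $N$ roll-outs each. Let $m\in(0,1]$ satisfy $m\ge\miss$. Let $1\le h<H$, and let $\nu$ be the law of $s_h$ under some policy. Put $Q=2dA^3H^2CN$. There are functions $\chi_e(\omega)$, one for each probe $e$ at layer $h$, such that
\begin{gather}
\sum_e\E^e[\chi_e\mid s_h=s]\ge W_h(s)\quad\text{for all }s,\label{eq:mean}\\
0\le\chi_e\le Qm^{-\lambda},\qquad\sum_e\E^e_{s_h\sim\nu}[\chi_e^2]\le Q^2(v+m^{1-\lambda}).\label{eq:moments}
\end{gather}
\end{thm}

The construction follows a signal measure and the background measure $\nu$ forward in time, and cancels them wherever they overlap. The remaining parts have disjoint supports, so the next observation tells them apart with error $\zeta$. The statistic is multiplied by $b^{\lambda}$ if the observation favors the signal, and by $b^{-\lambda}$ otherwise. The equation $\varphi(\lambda)=A$ makes the gain pay for guessing the action. By \eqref{eq:dual}, the same equation controls the moment of order $1+1/\lambda$ under the background.

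The signal's value can then end in three ways. It can push the statistic above $m^{-\lambda}$, at which point the test stops. It can reach a state with a known roll-out, where a win certifies it. Or it can merge into the background inside some $U_t$, which loses at most $m$ per layer. Appendix~\ref{app:amp} gives the proof.

\section{Upper Bound Proof Sketch}

\subsection{Failure of One-Step Decoding}
The standard analysis estimates $\one\{s_h=s\}$ by the unbiased statistic $G_h(s,o_h)$. Its variance can be of order $\zeta$ however rare $s$ is. It therefore resolves probabilities only down to $\sqrt{\zeta/K}$.

\subsection{From Amplification to Simulation}
We multiply this statistic by $\chi_e$ and renormalize. The product is still unbiased, because $o_h$ and $\omega$ are independent given $s_h$. Suppose $\wh M$ is within squared Hellinger distance $\eta$ of the truth on the exploratory policies. Then it predicts winning trajectories to accuracy of order $\sqrt{\eta(v+m^{1-\lambda})}$, for every policy whose true state distributions are spanned by those of $\cP$.

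\subsection{Proving the Bound}
Take $m$ to be the value of $\miss$ in $\wh M$. The prediction error is much smaller than $m$ once $m\gg\sqrt{\eta v}+\eta^{1/(1+\lambda)}$. In that case the missed value is real, and one of the libraries gains a new direction in the true model. Low rank allows this in fewer than $R$ rounds. In some round, then, both the missed value and the prediction error are small, and optimism finishes the proof. Appendix~\ref{app:upper} gives the details.

\section{Conclusion}
Observation noise keeps the first-order term $\Vs/\epsilon^2$ and turns the remaining term from $1/\epsilon$ into $\epsilon^{-1-\lambda}$. A four-state lock with a known sensor already has the worst exponent among all low-rank models with unknown sensors.

Three questions remain. The first is the minimax regret without the allowance $\gamma\Vs K$, since our probes give up reward. The second is the corresponding rate when failures, rather than successes, are rare. The third is whether an efficient algorithm with a modest prefactor can attain the exponent.

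\appendix
\section{Technical Results}

\subsection{Decoding, Spanning and Counting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Let $\Psi(s,o)=\one\{\psi_h(o)=s\}$. Then $\Psi O_h=(1-\zeta)I+\zeta E$ with $E$ column-stochastic. By the Neumann series, its inverse has $\ell_1$ operator norm at most $\kappa$. Take $G_h=(\Psi O_h)^{-1}\Psi$.

(b) Play $a$ and then the best roll-out for the state $\psi_{h+1}(o_{h+1})$. From $s$ this wins with probability at least $(1-\zeta)\sum_{s'}T_h(s'|s,a)W_{h+1}(s')$.

(c) Each $u_h^c$ is a linear combination of the coordinates of $\phi_h(\cdot,a)$, $a\in[A]$. Among the vectors of the finitely many deterministic roll-outs, choose a basis of maximal volume \cite{AK}. By Cramer's rule, each such vector is a combination of the basis with coefficients in $[-1,1]$. The basis vectors are nonnegative, so their sum dominates $W_h$.
\end{proof}

In a normed space, say that $x$ is \emph{$\eta$-spanned} by a finite family if it is within distance $\eta$ of a combination of the family with coefficients in $[-1,1]$. The next lemma is a form of the determinant-doubling count used in \cite{WCSDJ}.

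\begin{lem}\label{lem:count}
Let $x_1,\dots,x_j$ lie in the unit ball of a $k$-dimensional normed space. If no $x_i$ is $\eta$-spanned by its predecessors, then $j\le k\log_2(1+j/\eta^2)$.
\end{lem}
\begin{proof}
John's theorem gives a Euclidean norm with $\|x\|_2\le\|x\|\le\sqrt k\|x\|_2$. Let $\Sigma_i=(\eta^2/k)I+\sum_{l\le i}x_lx_l^\top$ and $w=\Sigma_{i-1}^{-1}x_i$. Then
\[
x_i=\sum_{l<i}\ip{x_l}{w}x_l+\tfrac{\eta^2}{k}w,\qquad
x_i^\top\Sigma_{i-1}^{-1}x_i=\sum_{l<i}\ip{x_l}{w}^2+\tfrac{\eta^2}{k}\|w\|_2^2.
\]
If the second quantity were at most $1$, the first identity would show that $x_i$ is $\eta$-spanned. So each step at least doubles the determinant. Bounding the determinant by the trace gives $2^j\le(1+j/\eta^2)^k$.
\end{proof}

Call $F$ a \emph{value functional} if it is a maximum of finitely many nonnegative linear functionals on measures. Examples are $J_t$ and the total mass.

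\begin{lem}\label{lem:share}
Let $F$ be a value functional and let $w\ge0$ be supported on $B\subseteq\cS$. The observations with $\psi_t(o)\in B$ contribute at least a fraction $1-\zeta$ of $\sum_oF(D_t(o)w)$.
\end{lem}
\begin{proof}
For $x\ge0$ we have $\max_sx(s)F(e_s)\le F(x)\le\sum_sx(s)F(e_s)$. Let $\bar w=\sum_sw(s)F(e_s)$. The left inequality at $s=\psi_t(o)$ shows that the observations decoded into $B$ contribute at least $(1-\zeta)\bar w$. The right inequality shows that the others contribute at most $\zeta\bar w$.
\end{proof}

\subsection{Proof of the Amplification Theorem}\label{app:amp}
If $\lambda=1$, take $\chi_{(H,\emptyset)}\equiv1$ and all other $\chi_e\equiv0$. If $W_h\equiv0$, take all $\chi_e\equiv0$. We may thus assume $W_h\not\equiv0$, $\varphi(\lambda)=A$ and $q:=1+1/\lambda>2$.

The families $(\chi_e)$ satisfying \eqref{eq:moments} form a compact convex set. The measures $x\ge0$ supported on $\{W_h>0\}$ with $\ip{x}{W_h}=1$ form a simplex. By the minimax theorem, it suffices to find, for each such $x$, a family satisfying \eqref{eq:moments} and
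\begin{equation}\label{eq:goal}
\sum_e\E^e_x[\chi_e]\ge1,
\end{equation}
where $\E^e_x=\sum_sx(s)\E^e[\,\cdot\mid s_h=s]$. Fix $x$ and put $\xi=dAHm\,x$. By Lemma~\ref{lem:basic}(c), $J_h(\xi)\ge Hm$.

\paragraph{The tree.}
A node at layer $t\in\{h,\dots,H-1\}$ is a sequence $f=(a_h,o_{h+1},\dots,a_{t-1},o_t)$. It carries measures $x_f,y_f\ge0$ and a weight $Y_f$. The root is the empty sequence, with $(x_f,y_f,Y_f)=(\xi,\nu,1)$. A node is \emph{active} if $Y_f\le m^{-\lambda}$. Otherwise it is \emph{stopped} and has no children.

For an active node $f$ at layer $t$, let $a_f$ be the first action of a deterministic roll-out attaining $J_t(x_f)$. Put
\[
x_f^+=T_t(a_f)x_f,\qquad y_f^+=T_t(a_f)y_f,\qquad z_f=\min(x_f^+,y_f^+),\qquad B_f=\{s:x_f^+(s)>y_f^+(s)\}.
\]
If $t<H-1$, give $f$ one child $f'=(f,a_f,o)$ for each observation $o$, with
\[
x_{f'}=\tfrac1AD_{t+1}(o)(x_f^+-z_f),\qquad y_{f'}=\tfrac1AD_{t+1}(o)(y_f^+-z_f).
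\]
Set $Y_{f'}=Y_fb^{\lambda}$ if $\psi_{t+1}(o)\in B_f$, and $Y_{f'}=Y_fb^{-\lambda}$ otherwise. Since $(1-\zeta)b^\lambda\le A$, all weights are at most $2Am^{-\lambda}$.

Let $\xi_f(s)$ and $\nu_f(s)$ be the measures of the event ``$f$ occurs and $s_t=s$'' under uniform actions, starting from $\xi$ and from $\nu$. They follow the same recursion without the subtraction of $z_f$. By induction,
\begin{equation}\label{eq:inv}
x_f\le\xi_f,\qquad\nu_f-\xi_f=y_f-x_f\le y_f.
\end{equation}

\paragraph{One step.}
The measure $x_f^+-z_f$ is supported on $B_f$, and $y_f^+-z_f$ is supported on its complement. For any value functional $F$ and any $\theta\in[0,q]$, Lemma~\ref{lem:share} gives
\begin{align}
\sum_{f'}Y_{f'}F(x_{f'})&\ge Y_f\sum_oF\big(D_{t+1}(o)(x_f^+-z_f)\big),\label{eq:up}\\
\sum_{f'}Y_{f'}^\theta F(y_{f'})&\le Y_f^\theta\sum_oF\big(D_{t+1}(o)y_f^+\big),\label{eq:down}
\end{align}
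where $f'$ ranges over the children of $f$. Indeed, in \eqref{eq:up} the weights contribute an average factor of at least $\varphi(\lambda)=A$. In \eqref{eq:down} they contribute at most $\zeta b^{\lambda\theta}+(1-\zeta)b^{-\lambda\theta}$. This is convex in $\theta$, equals $1$ at $\theta=0$, and equals $A$ at $\theta=q$ by \eqref{eq:dual}. So it is at most $A$.

\paragraph{The background.}
For any function $u\ge0$ on $\cS$, any layer $t$ and any $\theta\in[0,q]$, we claim that
\begin{equation}\label{eq:null}
\sum_{f\text{ active at layer }t}Y_f^\theta\ip{y_f^+}{u}\le\max_\pi\E^\pi u(s_{t+1}).
\end{equation}
For $j\le t$, let $F_j(y)=\max_c\sum_sy(s)\E^c[u(s_{t+1})\mid s_j=s]$. Then $\ip{y_f^+}{u}\le F_t(y_f)$ at layer $t$, and $\sum_oF_{j+1}(D_{j+1}(o)T_j(a)y)\le F_j(y)$ for $j<t$. By \eqref{eq:down}, the sum of $Y_f^\theta F_j(y_f)$ over the nodes of layer $j$ is nonincreasing in $j$. It starts at $F_h(\nu)\le\max_\pi\E^\pi u(s_{t+1})$, which proves \eqref{eq:null}.

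Applying \eqref{eq:down} to the total mass gives $\sum_{f\text{ stopped}}Y_f^q|y_f|\le1$, because stopped nodes are leaves. At these nodes $Y_f^{2-q}\le m^{\lambda(q-2)}=m^{1-\lambda}$. Hence
\begin{equation}\label{eq:stop}
\sum_{f\text{ stopped}}Y_f^2|y_f|\le m^{1-\lambda}.
\end{equation}

\paragraph{The signal.}
Let $f$ be active at layer $t<H-1$. By the choice of $a_f$, we have $J_t(x_f)=\sum_oJ_{t+1}(D_{t+1}(o)x_f^+)$. Subadditivity of $J_{t+1}$ and \eqref{eq:up} give
\[
Y_fJ_t(x_f)\le\sum_{f'}Y_{f'}J_{t+1}(x_{f'})+Y_f\ip{z_f}{W_{t+1}}.
\]
By the definitions of $z_f$ and $U_{t+1}$,
\[
\ip{z_f}{W_{t+1}}\le\ip{y_f^+}{W_{t+1}\one_{U_{t+1}}}+C\sum_{c\in\cC_{t+1}}\ip{x_f^+}{u_{t+1}^c}.
\]
For an active node at layer $H-1$ we simply have $J_{H-1}(x_f)=\ip{x_f^+}{u_H^\emptyset}$. At a stopped node we use $J_t(x_f)\le|x_f|$.

Sum these relations over the tree. By \eqref{eq:null} with $\theta=1$, the terms involving $U_{t+1}$ total at most $m$ per layer, and so at most $(H-1)m$ overall. Since $J_h(\xi)\ge Hm$,
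\begin{equation}\label{eq:signal}
\sum_{f\text{ stopped}}Y_f|x_f|+C\sum_{t}\sum_{f\text{ active at layer }t}\ \sum_{c\in\cC_{t+1}}Y_f\ip{x_f^+}{u_{t+1}^c}\ge m.
\end{equation}

\paragraph{The statistic.}
For $e=(t+1,c)$, let $\Gamma_e(\omega)=Y_f$ if $\omega$ begins with $(f,a_f)$ for an active node $f$ at layer $t$ and ends in $\win$. For $e=(H,\emptyset)$, also let $\Gamma_e(\omega)=Y_f$ if $\omega$ begins with a stopped node $f$. These cases are disjoint. Set $\Gamma_e=0$ otherwise.

By \eqref{eq:inv} and \eqref{eq:signal}, and since $a_f$ is drawn with probability $1/A$,
\[
\alpha:=\sum_e\E^e_\xi[\Gamma_e]\ge\frac{m}{AC}.
\]
Next apply \eqref{eq:inv}, \eqref{eq:stop}, and \eqref{eq:null} with $\theta=2$ and $u=u_{t+1}^c$. Since $\E^\pi u_{t+1}^c(s_{t+1})\le v$ for every $\pi$,
\[
\sum_e\E^e_\nu[\Gamma_e^2]\le m^{1-\lambda}+HNv+\sum_e\E^e_\xi[\Gamma_e^2]\le m^{1-\lambda}+HNv+2Am^{-\lambda}\alpha.
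\]
Take $\chi_e=(dAHm/\alpha)\Gamma_e$. Then \eqref{eq:goal} holds with equality. The scale factor is at most $dA^2HC$, so $\chi_e\le Qm^{-\lambda}$. Finally,
\[
\sum_e\E_\nu^e[\chi_e^2]\le(dA^2HC)^2(3m^{1-\lambda}+HNv)\le Q^2(v+m^{1-\lambda}).
\]
This proves Theorem~\ref{thm:amp}.\qed

\section{Upper Bound Analysis}\label{app:upper}

\subsection{Preliminaries and Notation}
If $n=0$, the bound is trivial for a large enough polynomial. Assume $n\ge1$, so that $R\le K$, and put $\eta=3\beta/n\ge1/K$. Within a round, hats refer to $\wh M$ and plain symbols refer to the true model. Let $\wh v$ be the optimal value of $\wh M$. Let $\wh m$ be its value of $\miss$, computed with the libraries at the start of the round.

\begin{lem}\label{lem:mle}
With probability at least $1-\delta/2$, every round satisfies $\wh v\ge\Vs$ and $\sum_\pi\mathsf H^2(\Pp^\pi,\wh\Pp^\pi)\le\eta$. The sum is over the policies in line~\ref{line:data}.
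\end{lem}
\begin{proof}
Condition on the earlier rounds. Let $\ell_M$ be the likelihood ratio of $M$ to the truth on the fresh data. By Markov's inequality, $\Pp(\ell_M>e^\beta)\le e^{-\beta}$. Also, $\E\sqrt{\ell_M}\le\exp(-\frac n2\sum_\pi\mathsf H^2(\Pp^\pi,\Pp_M^\pi))$. So if this sum exceeds $\eta$, then $\Pp(\ell_M\ge e^{-\beta})\le e^{-\beta}$. Outside these events, the truth passes the likelihood test and every model whose sum exceeds $\eta$ fails it. Take a union bound over models and rounds.
\end{proof}

We work on this event from now on. Let $\nu_t^\pi$ be the true law of $s_t$ under $\pi$. Call $\pi$ \emph{covered} if, for each $t<H$, the vector $\nu_t^\pi$ is $\eta$-spanned in $\ell_1$ by $\{\nu_t^\rho:\rho\in\cP\}$. Here $\cP$ is the library at the start of the round.

\subsection{A Simulation Lemma for Winning Trajectories}

\begin{lem}\label{lem:sim}
Let $m\in(0,1]$ satisfy $m\ge\wh m$ and $m^{1+\lambda}\ge\eta$. For every covered policy $\pi$,
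\[
\sum_{\tau\text{ ending in }\win}|\Pp^\pi(\tau)-\wh\Pp^\pi(\tau)|\le12\kappa^2A^2H^2L^2Q\sqrt{\eta(\wh v+m^{1-\lambda})},
\]
where $\tau$ ranges over sequences of actions and observations.
\end{lem}
\begin{proof}
Treat layer $0$ as having one state and one dummy observation. For a history $\sigma=(o_0,a_0,\dots,o_{t-1},a_{t-1})$ of length $t$, define the unnormalized filter by
\[
p(\emptyset)=e_{s_0},\qquad p(\sigma,o,a)=B_t(o,a)p(\sigma),\qquad B_t(o,a)=T_t(a)D_t(o).
\]
Then $\Pp^\pi(\sigma,s_t=s)=\pi(\sigma)p(\sigma)(s)$, where $\pi(\sigma)$ is the product of the action probabilities. Define the seminorm $\|x\|_t=\sum_s\wh W_t(s)|x(s)|$. Put $\Delta=3\kappa Q\sqrt{\eta(\wh v+m^{1-\lambda})}$, and note that $\eta m^{-\lambda}\le\sqrt{\eta m^{1-\lambda}}$.

\emph{Step 1: linking the two state spaces.}
For $1\le t<H$, apply Theorem~\ref{thm:amp} to $\wh M$ at layer $t$, with $\nu$ the law of $s_t$ under $\bar\pi$ in $\wh M$. Let $\wh\chi(s)$ and $\chi(s)$ be the left side of \eqref{eq:mean}, evaluated in $\wh M$ and in the true model respectively. Define
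\[
\Lambda_t=\mathrm{diag}(1/\wh\chi)\,\wh G_t\,O_t\,\mathrm{diag}(\chi),
\]
reading $1/\wh\chi(s)$ as $0$ when $\wh W_t(s)=0$. Let $\Lambda_0$ and $\Lambda_H$ be the identity. Put $\mathrm{err}_t(\sigma)=\|\Lambda_tp(\sigma)-\wh p(\sigma)\|_t$. We claim that
\begin{equation}\label{eq:err}
\sum_\sigma\bar\pi(\sigma)\,\mathrm{err}_t(\sigma)\le\Delta\qquad(0\le t\le H).
\end{equation}

For $1\le t<H$, the facts $\wh\chi\ge\wh W_t$ and $\wh G_t\wh O_t=I$ give
\[
\mathrm{err}_t(\sigma)\le\kappa\,\big|O_t\,\mathrm{diag}(\chi)p(\sigma)-\wh O_t\,\mathrm{diag}(\wh\chi)\wh p(\sigma)\big|.
\]
Under a probe, $\omega$ is independent of $(\sigma,o_t)$ given $s_t$. So the left side of \eqref{eq:err} is at most $\kappa\sum_e\sum_\tau\chi_e(\omega)|\Pp^{\bar\pi\circ_te}(\tau)-\wh\Pp^{\bar\pi\circ_te}(\tau)|$. For $y,\wh y\ge0$,
\[
|y-\wh y|\le(\sqrt y-\sqrt{\wh y})^2+2\sqrt{\wh y}\,|\sqrt y-\sqrt{\wh y}|.
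\]
Cauchy--Schwarz, \eqref{eq:moments} and Lemma~\ref{lem:mle} now give the bound $\kappa Q\big(\eta m^{-\lambda}+2\sqrt{\eta(\wh v+m^{1-\lambda})}\big)\le\Delta$. For $t=H$, the same argument with the policy $\bar\pi$ and the indicator of $\win$ gives $\eta+2\sqrt{\eta\wh v}\le\Delta$. Finally, $\mathrm{err}_0=0$.

\emph{Step 2: telescoping.}
Define the seminorm
\[
\Phi_t(x)=\sum_{o,a}\big\|\big(\wh B_t(o,a)\Lambda_t-\Lambda_{t+1}B_t(o,a)\big)x\big\|_{t+1}.
\]
For a history $\sigma_H$ with prefixes $\sigma_t$,
\[
\wh p(\sigma_H)-p(\sigma_H)=\sum_{t<H}\wh B_{H-1}\cdots\wh B_{t+1}\big(\wh B_t\Lambda_t-\Lambda_{t+1}B_t\big)p(\sigma_t).
\]
Take the absolute value of the $\win$ coordinate, multiply by $\pi(\sigma_H)$, and sum. In $\wh M$, any continuation from $s_{t+1}=s$ wins with probability at most $\wh W_{t+1}(s)$. The quantity in the lemma is therefore at most $\sum_{t<H}\sum_{\sigma_t}\pi(\sigma_t)\Phi_t(p(\sigma_t))$.

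For $t\ge1$, the filter $p(\sigma_t)$ is a nonnegative combination of the vectors $T_{t-1}(\cdot|s,a_{t-1})$. By the triangle inequality, the last sum is at most
\begin{equation}\label{eq:tele}
\Phi_0(e_{s_0})+\sum_{t=1}^{H-1}\ip{\nu_{t-1}^\pi}{w_t},\qquad w_t(s):=\sum_a\Phi_t\big(T_{t-1}(\cdot|s,a)\big).
\end{equation}

\emph{Step 3: library policies.}
Lemma~\ref{lem:basic}(b) gives $\sum_{o,a}\|\wh B_t(o,a)x\|_{t+1}\le2A\|x\|_t$. Adding and subtracting $\wh p(\sigma,o,a)$ then yields
\begin{equation}\label{eq:phi}
\Phi_t(p(\sigma))\le2A\,\mathrm{err}_t(\sigma)+\sum_{o,a}\mathrm{err}_{t+1}(\sigma,o,a).
\end{equation}
The policy $\bar\pi$ gives each first action probability at least $1/(AH)$, so $\Phi_0(e_{s_0})\le AH\Delta$.

Now let $t\ge1$ and $\rho\in\cP$. The true matrix $G_{t-1}$ satisfies $\sum_oG_{t-1}(s,o)D_{t-1}(o)=e_se_s^\top$. Summing over histories $\sigma$ of length $t-1$,
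\[
\nu_{t-1}^\rho(s)\,T_{t-1}(\cdot|s,a)=\sum_{\sigma,o}\rho(\sigma)G_{t-1}(s,o)\,p(\sigma,o,a).
\]
Apply $\Phi_t$ and sum over $s$ and $a$ to obtain
\[
\ip{\nu_{t-1}^\rho}{w_t}\le\kappa\sum_{\sigma,o,a}\rho(\sigma)\Phi_t(p(\sigma,o,a)).
\]
The policy $\bar\pi$ draws the pair $(\rho,t-1)$ with probability at least $1/(LH)$. So it gives each one-step extension of $\sigma$ weight at least $\rho(\sigma)/(LHA)$, and each two-step extension weight at least $\rho(\sigma)/(LHA^2)$. By \eqref{eq:phi} and \eqref{eq:err},
\[
\ip{\nu_{t-1}^\rho}{w_t}\le3\kappa A^2HL\Delta.
\]

\emph{Step 4: covered policies.}
There are at most $HN$ probes at each layer, so $\|\Lambda_tx\|_t\le\kappa HNQm^{-\lambda}|x|$. It follows that $w_t\le3\kappa A^2HNQm^{-\lambda}$, and so $\eta\|w_t\|_\infty\le A^2HN\Delta$. For covered $\pi$,
\[
\ip{\nu_{t-1}^\pi}{w_t}\le\sum_{\rho\in\cP}\ip{\nu_{t-1}^\rho}{w_t}+\eta\|w_t\|_\infty\le4\kappa A^2HL^2\Delta.
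\]
Thus \eqref{eq:tele} is at most $4\kappa A^2H^2L^2\Delta$, as claimed.
\end{proof}

\subsection{Sample Complexity Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a round \emph{quiet} if two conditions hold. First, every policy added to $\cP$ is covered. Second, for every roll-out $c$ added to some $\cC_h$, the true vector $u_h^c$ is $\eta$-spanned in $\ell_\infty$ by the true vectors of the old members of $\cC_h$.

For each $1\le h<H$, the vectors $\nu_h^\pi$ lie in a space of dimension at most $d$, and the vectors $u_h^c$ lie in one of dimension at most $dA$. Also $\log_2(1+R/\eta^2)\le4\log_2K$. By Lemma~\ref{lem:count}, at most $4H(d+dA)\log_2K<R$ rounds are not quiet. Fix a quiet round $k$, and set
\[
Z=12\kappa^3A^2H^2L^2QC,\qquad\epsilon_0=2Z\sqrt{\eta\wh v}+(4Z^2\eta)^{1/(1+\lambda)}.
\]
If $\epsilon_0\le m\le1$, then $m\ge m^{1+\lambda}\ge4Z^2\eta$ and $Z\sqrt{\eta(\wh v+m^{1-\lambda})}\le m$. If also $m\ge\wh m$, Lemma~\ref{lem:sim} gives, for every policy $\pi$ added in this round,
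\begin{equation}\label{eq:close}
\sum_{\tau\text{ ending in }\win}|\Pp^\pi(\tau)-\wh\Pp^\pi(\tau)|\le\frac{m}{\kappa C}.
\end{equation}

\paragraph{Little value is missed.}
We claim that $\wh m\le\epsilon_0$. Suppose not, and take $m=\wh m$. Let $h<H$ attain the maximum in \eqref{eq:miss}. Put $g(o)=\sum_{s\in\wh U_h}\wh G_h(s,o)$, so that $|g|\le\kappa$. For $c$ in the updated library $\cC_h$, define
\[
I(c)=\E^{\rho_h\circ_hc}[g(o_h)\one\{s_H=\win\}],
\]
and define $\wh I(c)$ likewise in $\wh M$. By \eqref{eq:close}, $|I(c)-\wh I(c)|\le m/C$.

In $\wh M$, the function $g$ is an unbiased decoder of $\wh U_h$, so $\wh I(c)=\wh\E^{\rho_h}[\one\{s_h\in\wh U_h\}\wh u_h^c(s_h)]$. Hence each old roll-out has $0\le\wh I(c)\le m/C$, and therefore $|I(c)|\le2m/C$. On the other hand, some member $c'$ of the new spanner has $\wh I(c')\ge m/(dA)$.

In the true model, $I(c)=\ip{z}{u_h^c}$, where $z(s)=\E^{\rho_h}[g(o_h)\one\{s_h=s\}]$ and $|z|\le\kappa$. Since the round is quiet, $|I(c')|\le2Nm/C+\kappa\eta\le(2N+1)m/C$. Thus $m/(dA)\le(2N+2)m/C$. This contradicts $C=5dAN$.

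\paragraph{Finishing the proof.}
Let $\epsilon=\wh v-V^{\wh\pi_k}$, which is at least $\Vs-V^{\wh\pi_k}$ by optimism. If $\epsilon_0\le1$, then \eqref{eq:close} with $m=\epsilon_0$ gives $\epsilon\le\epsilon_0$. If $\epsilon_0>1$, this inequality is trivial. Using $\wh v\le\Vs+\epsilon$ and $2Z\sqrt{\eta\epsilon}\le\epsilon/2+2Z^2\eta$, we obtain
\[
\epsilon\le4Z\sqrt{\eta\Vs}+4Z^2\eta+2(4Z^2\eta)^{1/(1+\lambda)}.
\]
We may assume $4Z^2\eta\le1$, as otherwise the theorem is trivial. The middle term is then dominated by the last.

By Bernstein's inequality, with probability at least $1-\delta/2$, all $R$ final win rates are within $\sqrt{\eta\Vs}+\eta$ of their means. The last step of the algorithm therefore loses at most twice this amount. Finally, $\eta\le12\beta RH^2N/K$, and $Z$, $R$ and $N$ are polynomial in $d,A,H,\kappa,\log K$. Undoing the reduction of Section~\ref{sec:goal} completes the proof.
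\end{proof}

\section{Lower Bound Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the states $\{0,1,\win,\lose\}$ and the reward $\one\{o_H=\win\}$. The sensor swaps $0$ and $1$ with probability $\zeta$, and reports the other two states exactly. Unreachable states transition in the same way as state $0$.

\paragraph{The lock.}
Let $p=\min\{v,(16AHK)^{-1/(1+\lambda)}\}\le1/4$. For a code $\theta\in[A]^{H-1}$, define $M_\theta$ as follows. The state $s_1$ equals $1$ with probability $p$, and $0$ otherwise. For $1\le h<H-1$, the state $s_{h+1}$ equals $1$ if $s_h=1$ and $a_h=\theta_h$, and $0$ otherwise. At $h=H-1$ the same rule leads to $\win$ or $\lose$. This model has rank at most $2$ and $\Vs=p$. Let $M_0$ be the model with $p$ replaced by $0$.

Consider one episode under $M_0$. Let $\ell_j=\prod_{i\le j}b^{2o_i-1}$, and let $J$ be the first $h\ge1$ with $a_h\ne\theta_h$. The likelihood ratio of $M_\theta$ to $M_0$ is $1-p+p\ell$, where $\ell=\ell_J$, or $\ell=0$ if there is no mismatch.

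Draw $\theta$ uniformly and independently of the interaction with $M_0$. Given the entire interaction, $J=j$ has probability $(A-1)A^{-j}$. Under $M_0$ the observations $o_1,\dots,o_{H-1}$ are independent $\mathrm{Ber}(\zeta)$ variables, whatever the actions. So $\E\ell_j=1$, and $\E\ell_j^{1+\lambda}=\varphi(\lambda)^j\le A^j$ by \eqref{eq:dual}. Therefore
\[
\E\ell=1-A^{-(H-1)},\qquad\E|\ell-1|^{1+\lambda}\le1+(H-1)(A-1)\le AH.
\]
For $x\ge-1/2$ we have $x-\log(1+x)\le\min\{x^2,|x|\}\le|x|^{1+\lambda}$. Apply this with $x=p(\ell-1)$ and sum over episodes. The laws $\Pp_0$ and $\Pp_\theta$ of the full interaction satisfy
\[
\E_\theta\,\mathrm{KL}(\Pp_0\|\Pp_\theta)\le K\big(pA^{-(H-1)}+AHp^{1+\lambda}\big)\le\tfrac18.
\]
By Pinsker's and Jensen's inequalities, their total variation distance is at most $1/4$ on average over $\theta$.

The value of $\pi$ in $M_\theta$ is $p$ times the probability that $\pi$ plays $\theta$ when fed independent $\mathrm{Ber}(1-\zeta)$ observations. These values sum to $p$ over $\theta$, so at most one of them exceeds $p/2$. Averaged over $\theta$, the learner's output thus has value above $p/2$ with probability at most $A^{-(H-1)}+1/4<1/2$. Hence, for some $\theta$, we have $\Vs-V^{\wh\pi}\ge p/2$ with probability at least $1/2$.

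\paragraph{The bandit.}
Let $\epsilon=\min\{v,\sqrt{v/K}\}/12$. Add two models that stay in state $0$ until the last action. In the first, actions $1$ and $2$ then win with probabilities $v/2+\epsilon$ and $v/2-\epsilon$. In the second these probabilities are swapped. All other actions lose.

The KL divergence over $K$ episodes from the model with $\epsilon=0$ to either model is at most $16K\epsilon^2/v\le1/8$. Every policy is at least $\epsilon$-suboptimal in one of the two models. By Pinsker's inequality, in one of them $\Vs-V^{\wh\pi}\ge\epsilon$ with probability at least $1/4$. Taking the larger of $p/2$ and $\epsilon$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Each exploratory episode has regret at most $\Vs$. By Theorem~\ref{thm:upper},
\[
\cR_K\le\tfrac12\gamma\Vs K+\mathcal O\Big(\sqrt{\Pi\Vs K/\gamma}+(\Pi/\gamma)K^{\lambda/(1+\lambda)}\Big).
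\]
The square-root term is at most $\frac12\gamma\Vs K+\mathcal O(\Pi/\gamma^2)$, which gives the upper bound.

For the converse, apply the lock argument with $v=1$ to the uniform mixture of the policies played. With probability at least $1/2$, we get $\cR_K\ge pK/2\ge\gamma\Vs K+pK/4$. Finally, $pK\ge K^{\lambda/(1+\lambda)}/(16AH)$.
\end{proof}

\end{document}
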